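# Measuring Multigroup Segregation on Small Units: A Square-Root Law for Worst-Case Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

How large must firms or classrooms be for segregation among $J$ groups to be measurable? Each unit has $K$ members, drawn independently from a unit-specific probability vector $p$ whose distribution is unrestricted. Precision is evaluated in the worst case over populations with given group shares $m_1,\dots,m_J$. For the multigroup Duncan, Gini and Theil indices, I find the width of the identified set up to universal constants, for every $K$, $J$ and $m$. With equal shares and unnormalized indices, it vanishes if and only if $K^2/J\to\infty$, whereas the naive Duncan index needs $K/J\to\infty$. I then find the exact width as $K\to\infty$, uniformly in $J$ and $m$, for every index $\sum_jm_jEf(p_j/m_j)$ such that $f$ is continuous and $f(u)/u$ has a finite limit. It equals $\sum_jm_jw_f(K\sqrt{m_j})+o(1)$, where $w_f$ solves a one-dimensional problem on characteristic functions. Adding up two-group bounds is therefore asymptotically sharp in the worst case. Finally, with $n$ units and $JK=n^{o(1)}$, the same formula gives the length of the shortest uniformly valid confidence interval, once $K$ is replaced by an explicit effective size of order $\min\{K,\sqrt{K\ln n}\}$. An interval without tuning parameters attains this length.

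**JEL Classification:** C13, C14, J71.

**Keywords:** multigroup segregation, small units, partial identification, minimax inference.

## 1 Introduction

Segregation by nationality, language or ethnicity involves many groups, and it often takes place in units with few members. A firm with twenty employees cannot contain a hundred nationalities. If these are equally numerous and hiring is completely random, the Duncan index computed from observed proportions exceeds 0.8. It is natural to conclude that a unit must be large enough to contain every group before segregation can be measured.

For two groups, this small-unit bias has been studied since Cortese et al. (1976). Winship (1977), Carrington & Troske (1997) and Allen et al. (2009) proposed corrections. D'Haultfœuille & Rathelot (2013), hereafter DR, showed that the difficulty is one of identification. Units of size $K$ reveal $K$ moments of the latent minority probability and nothing else, so the usual indices can only be bounded. DR compute the sharp bounds, and observe in simulations that sampling error dominates their width once $K$ reaches about nine. Their analysis leaves open how the attainable precision depends on the size of the units, the number of units, and the number and size of the groups.

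This paper answers that question in the worst case over populations with given group shares. The first result is the order of the width of the identified set for the three standard multigroup indices. What matters for a group of share $m_j$ is $K^2m_j$, and not the expected count $Km_j$. With $J$ equal groups, the threshold is thus $K\asymp\sqrt J$. Segregation can be identified accurately even though almost every group is absent from any given unit.

The second and main result is an exact asymptotic formula for the width, for a broad class of additive indices. One can bound such an index by applying DR's analysis to each group against the rest and adding up. This discards the joint distribution of the counts, and keeps at most $JK$ of the $\binom{J+K-1}{K}-1$ identified moments. I show that, as $K\to\infty$, the discarded moments are of no help in the worst case. The proof lifts observationally equivalent two-group populations to multigroup populations that remain exactly equivalent, with no asymptotic loss in the index.

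The third result concerns inference. When $K\to\infty$ and $JK=n^{o(1)}$, a sample of $n$ units of size $K$ gives the same worst-case precision as infinitely many units of an explicit size $d(n,K)\le K$. A version up to constants holds in finite samples, under a polynomial restriction on $JK$.

Section 2 treats identification and relates the results to earlier work. Section 3 treats inference, and Section 4 concludes. Proofs are in the appendix.

## 2 Identification

### 2.1 The setting

There are $J\ge2$ groups. A *population* is a distribution $F$ of a probability vector $p=(p_1,\dots,p_J)$. In a unit of size $K$, we observe counts $X\mid p\sim\text{Multinomial}(K,p)$. The group shares are $m_j=Ep_j$, labelled so that $0<m_1\le\dots\le m_J$. Two populations are *equivalent* if they give the same distribution of $X$, that is, if their moments of total degree at most $K$ coincide.

I consider the additive indices
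$$\theta_f(F)=\sum_jm_jEf(p_j/m_j).$$
The Duncan index $D$ corresponds to $f(u)=|u-1|/2$, and the Theil or mutual information index $T$ to $f(u)=u\ln u$. I also consider the Gini index $G=\frac12\sum_jE|p_j-p_j'|$, where $p'$ is an independent copy of $p$. See Reardon & Firebaugh (2002) and Frankel & Volij (2011). These indices are often divided by a function of $m$, namely $\sum_jm_j(1-m_j)$ for $D$ and $G$ and the entropy of $m$ for $T$. I leave them unnormalized.

The worst-case width of the identified set is
$$W_\theta(K,m)=\sup\{\theta(F_1)-\theta(F_0):F_0,F_1\text{ equivalent, with shares }m\}.$$

Each index is a sum of $J$ terms, and the $j$th depends only on the distribution of $p_j$. Let $\omega_\theta(l,a)$ be the largest difference in this term between two distributions on $[0,1]$ with mean $a$ and the same first $l$ moments. This is the worst-case width in DR's two-group problem. Clearly,
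$$W_\theta(K,m)\le\sum_j\omega_\theta(K,m_j).\tag{2.1}$$

### 2.2 The order of the width

Define
$$\psi_D(l,a)=\psi_G(l,a)=\min\Big\{a,\frac{\sqrt a}{l}\Big\},\qquad\psi_T(l,a)=a\ln\Big(1+\frac1{l^2a}\Big),$$
and $\Psi_\theta(l,m)=\sum_{j<J}\psi_\theta(l,m_j)$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants.

**Theorem 2.1** *For $\theta\in\{D,G,T\}$ and all $K\ge1$, $J\ge2$ and $m$,*
$$W_\theta(K,m)\asymp\sum_j\omega_\theta(K,m_j)\asymp\Psi_\theta(K,m),$$
*with universal constants.*

With equal shares, this gives
$$W_D\asymp W_G\asymp\min\{1,\sqrt J/K\},\qquad W_T\asymp\ln(1+J/K^2).$$
By contrast, the naive Duncan index under no segregation is at least $(1-1/J)^K$, which vanishes only if $K/J\to\infty$. With two groups and a minority share $m_1$, the width for DR's normalized Duncan index is of order $\min\{1,1/(K\sqrt{m_1})\}$.

### 2.3 The exact width

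**Assumption 2.1** *$f$ is continuous on $[0,\infty)$, and $f(u)/u$ has a finite limit $\gamma$ as $u\to\infty$.*

This holds for the Duncan index, for $f(u)=1-\sqrt u$, and for the triangular index $f(u)=(u-1)^2/(2u+2)$. The Theil index is covered by Corollary 3.3.

Say that two real random variables are *$c$-matched* if their characteristic functions agree on $[-2c,2c]$. For $c>0$, let
$$w_f(c)=\sup\big\{Ef(Z_1^2)-Ef(Z_0^2):\ Z_0,Z_1\ c\text{-matched},\ EZ_0^2\le1,\ EZ_1^2\le1\big\}.$$
The problem of extending a characteristic function from an interval (Krein, 1940) thus takes the place of DR's truncated moment problem.

**Proposition 2.2** *Under Assumption 2.1, $w_f$ is continuous and nonincreasing, and tends to zero at infinity. Its limit at zero is*
$$R_f=\sup\{Ef(U_1)-Ef(U_0):U_i\ge0,\ EU_i=1\}.$$
*For the triangular index, $w_f(c)=e^{-2c}$.*

**Theorem 2.3** *Under Assumption 2.1, as $K\to\infty$ and uniformly in $J$ and $m$,*
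$$W_{\theta_f}(K,m)=\sum_j\omega_{\theta_f}(K,m_j)+o(1)=\sum_jm_j\,w_f\big(K\sqrt{m_j}\big)+o(1).$$

For the triangular index and equal shares, the width is $\exp(-2K/\sqrt J)+o(1)$. For convex $f$, the index lies between $f(1)$ and $f(0)+\gamma$, and $R_f$ is the length of this whole range. Hence, when $K^2m_J\to0$, some nearly integrated population is equivalent to a nearly completely segregated one.

The error in Theorem 2.3 is additive, so the theorem describes the transition from uninformative bounds to point identification. Beyond the transition, Theorem 2.1 gives the rate for the three standard indices.

The idea behind the lower bound is as follows. Draw independent variables $V_j$ from the least favorable two-group distributions. They do not sum to one, and normalizing them would destroy the equality of moments. Instead, let each individual toss one coin per group, with success probabilities $V_j$, and condition on all $K$ individuals obtaining exactly one success. The distribution of the counts then depends on only $K$ moments of each $V_j$. The conditioning event is exponentially unlikely, but a slight inflation of the $V_j$ ensures that it does not distort the index.

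### 2.4 Comparison with other approaches

The duality between moment matching and polynomial approximation underlies the work of Lepski et al. (1999), Cai & Low (2011), Jiao et al. (2015) and Wu & Yang (2016). Hernández (2026) applies it to the two-group mutual information. The entropy of a *single* unit can be estimated when $K\gg J/\ln J$ (Valiant & Valiant, 2011). Lower bounds in that literature use independent coordinates that sum to approximately one. This suffices for approximate indistinguishability, whereas identification requires exact equivalence.

For two groups, Tian et al. (2017) and Vinayak et al. (2019) obtain the Wasserstein rates $1/K$ and $1/\sqrt{K\ln n}$. The order of the effective size in Section 3 is therefore theirs. Lee & Kennedy (2026) study smooth mixing densities in the same model.

The closest antecedent of the square-root threshold that I know is in quantum query complexity. Bun et al. (2018) prove polynomial degree lower bounds of order $\sqrt J$, up to logarithmic factors, for approximating entropy and distance from uniformity. By duality, Theorem 2.1 shows that the best uniform approximation of entropy on the simplex by polynomials of degree $K$ has error of order $\ln(1+J/K^2)$, for all $J$ and $K$ and with no logarithmic loss.

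Finally, joint counts can be very informative away from the worst case. Vandermeulen & Scott (2019) and Newman (2026) study populations that are completely determined by a few individuals per unit.

## 3 Inference

### 3.1 A confidence interval

We now observe $n$ independent units. Fix $\alpha\in(0,1/4]$. Let $\hat P_j(k)$ be the fraction of units with $X_j=k$. For a distribution $\nu$ on $[0,1]$, let $P_\nu(k)=\int\binom Kkx^k(1-x)^{K-k}d\nu(x)$.

Let $\mathcal C$ be the set of families $(\nu_1,\dots,\nu_J)$ whose means sum to one and which satisfy
$$\sum_j\|P_{\nu_j}-\hat P_j\|_2^2\le\frac J{\alpha n}.$$
The index of a family is the sum of its $J$ terms, a term being zero if its mean is zero. Let CI be the smallest closed interval containing the indices of all families in $\mathcal C$.

This is a projection interval, like DR's $\mathrm{CI}^2$ and those of Ignatiadis & Wager (2022). It involves only one-dimensional distributions and does not require $m$ to be known. At the true marginals, the left-hand side has expectation at most $J/n$. By Markov's inequality, CI is therefore *valid*, meaning that it covers $\theta(F)$ with probability at least $1-\alpha$ for every $F$.

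The *precision* of an interval at $m$ is the smallest $\ell$ such that $\Pr_F(\text{length}\le\ell)\ge1-\alpha$ for every $F$ with shares $m$. Let $\bar L_\theta(n,K,m)$ be the precision of CI. Let $L_\theta(n,K,m)$ be the infimum over all valid intervals, including those that use the joint counts or are tailored to $m$.

### 3.2 The effective unit size

Let $\lambda_l=\binom{2K+1}{K-l}/\binom{2K+1}{K}$ for $0\le l\le K$, and $\lambda_l=0$ for $l>K$. Define
$$d=d(n,K)=\max\{l:n\lambda_l\ge1\}.$$
For $n\ge3$, we have $d\asymp\min\{K,\sqrt{K\ln n}\}$.

**Theorem 3.1** *Let $\theta\in\{D,G,T\}$ and suppose that $JK\le(1-m_J)n^{1/4}$. Then*
$$L_\theta(n,K,m)\asymp\bar L_\theta(n,K,m)\asymp\Psi_\theta(d,m),$$
*with constants depending only on $\alpha$.*

**Theorem 3.2** *Suppose that Assumption 2.1 holds. Along any sequence $(n,K,J,m)$ with $K\to\infty$ and $\ln(JK)/\ln n\to0$,*
$$L_{\theta_f}(n,K,m)=\bar L_{\theta_f}(n,K,m)+o(1)=\sum_jm_j\,w_f\big(d\sqrt{m_j}\big)+o(1).$$

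**Corollary 3.3** *Let $f_A(u)=u\ln(u/(u+A))$. The limit $w_T(c)=\lim_{A\to\infty}w_{f_A}(c)$ exists for every $c>0$. With $w_T$ in place of $w_f$, Theorem 2.3 holds for $T$ if $K^2m_1$ stays bounded away from zero, and Theorem 3.2 holds for $T$ if $d^2m_1$ does.*

With equal shares and under the condition of Theorem 3.1, valid intervals for $D$, $G$ or $T$ can shrink uniformly to a point if and only if
$$J=o\big(K\min\{K,\ln n\}\big).$$

We have $d=K$ exactly when $n\ge\binom{2K+1}K$. With $n=10{,}000$, this holds up to $K=7$, while $d=8$ for $K=9$ and $d=9$ for $K=12$. This agrees with DR's finding that sampling error dominates from about $K=9$. With $J=100$ equal groups and $K=20$, the formula for the triangular index gives $e^{-4}\simeq0.02$ for infinitely many units, and $e^{-3}\simeq0.05$ for $n=10^6$. These two figures are values of the limiting formula, not finite-sample guarantees.

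## 4 Conclusion

In the worst case, a group's contribution to segregation is measurable when its share is large compared with $1/d^2$, where $d$ is the effective unit size. Under the conditions above, solving the two-group problems and adding them up is optimal.

Two questions remain. One is the exact effective size when $K$ grows like a power of $n$, a range that Theorem 3.2 excludes. The other is how much the joint counts can shorten valid intervals at favorable populations.

## References

Allen, R., Burgess, S. & Windmeijer, F. (2009), 'More reliable inference for segregation indices', CMPO working paper.

Bun, M., Kothari, R. & Thaler, J. (2018), 'The polynomial method strikes back: tight quantum query bounds via dual polynomials', *STOC*.

Cai, T. & Low, M. (2011), 'Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional', *Annals of Statistics* 39.

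Carrington, W. & Troske, K. (1997), 'On measuring segregation in samples with small units', *Journal of Business & Economic Statistics* 15.

Connor, R. & Mosimann, J. (1969), 'Concepts of independence for proportions with a generalization of the Dirichlet distribution', *JASA* 64.

Cortese, C., Falk, R. & Cohen, J. (1976), 'Further considerations on the methodological analysis of segregation indices', *American Sociological Review* 41.

Derriennic, M.-M. (1981), 'Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés', *Journal of Approximation Theory* 31.

D'Haultfœuille, X. & Rathelot, R. (2013), 'Measuring segregation on small units: a partial identification analysis', working paper; revised version in *Quantitative Economics* 8 (2017).

Frankel, D. & Volij, O. (2011), 'Measuring school segregation', *Journal of Economic Theory* 146.

Hernández, D. (2026), 'When is simple target encoding optimal?', arXiv:2611.37578.

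Ignatiadis, N. & Wager, S. (2022), 'Confidence intervals for nonparametric empirical Bayes analysis', *JASA* 117.

Jiao, J., Venkat, K., Han, Y. & Weissman, T. (2015), 'Minimax estimation of functionals of discrete distributions', *IEEE Transactions on Information Theory* 61.

Kolchin, V. (1986), *Random Mappings*, Optimization Software.

Krein, M. (1940), 'Sur le problème du prolongement des fonctions hermitiennes positives et continues', *Doklady Akademii Nauk SSSR* 26.

Lee, J. & Kennedy, E. (2026), 'Minimax rates for learning smooth populations of parameters', arXiv:2610.04135.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999), 'On estimation of the $L_r$ norm of a regression function', *Probability Theory and Related Fields* 113.

Newman, M. (2026), 'On rigidity of infinite exchangeable sequences', arXiv:2610.18992.

Reardon, S. & Firebaugh, G. (2002), 'Measures of multigroup segregation', *Sociological Methodology* 32.

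Tian, K., Kong, W. & Valiant, G. (2017), 'Learning populations of parameters', arXiv:1709.02707.

Timan, A. (1963), *Theory of Approximation of Functions of a Real Variable*, Pergamon.

Valiant, G. & Valiant, P. (2011), 'Estimating the unseen', *STOC*.

Vandermeulen, R. & Scott, C. (2019), 'An operator theoretic approach to nonparametric mixture models', *Annals of Statistics* 47.

Vinayak, R., Kong, W., Valiant, G. & Kakade, S. (2019), 'Maximum likelihood estimation for learning populations of parameters', arXiv:1902.04553.

Winship, C. (1977), 'A revaluation of indexes of residential segregation', *Social Forces* 55.

Wu, Y. & Yang, P. (2016), 'Minimax rates of entropy estimation on large alphabets via best polynomial approximation', *IEEE Transactions on Information Theory* 62.

## A Proofs

### Preliminaries

I use three published facts.

* **(F1)** A 1-Lipschitz function on $[0,1]$ can be approximated by a polynomial of degree at most $l$ with pointwise error $\lesssim\sqrt{x(1-x)}/l+l^{-2}$ (Timan, 1963).
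* **(F2)** The function $x\ln x$ can be approximated on $[0,1]$ by a polynomial of degree at most $l$ with uniform error $\lesssim l^{-2}$ (Timan, 1963; Wu & Yang, 2016).
* **(F3)** Let $b_k(x)=\binom Kkx^k(1-x)^{K-k}$, and let $e_r$ be the orthonormal Legendre polynomials on $[0,1]$. Then $(K+1)\sum_kb_k(x)b_k(y)=\sum_{r\le K}\lambda_re_r(x)e_r(y)$ (Derriennic, 1981).

Integrating (F3) gives
$$(K+1)\|P_\nu-P_{\nu'}\|_2^2=\sum_{r\le K}\lambda_r\Big(\int e_r\,d(\nu-\nu')\Big)^2.\tag{A.1}$$
Since $e_r^2\le2r+1$, distributions with the same first $l$ moments satisfy
$$\|P_\nu-P_{\nu'}\|_2\le2\sqrt{(K+1)\lambda_{l+1}}.\tag{A.2}$$

The function $\sin^{2r}$ has frequencies at most $2r$. Hence, for any $z_0$ and $b>0$:

**(M)** If $Z_0,Z_1$ are $c$-matched and $lb\le c$, the variables $\sin^2(z_0+bZ_i)$ have the same first $l$ moments.

Matched variables with finite second moments also have equal second moments. Below, $\pm$ denotes an independent fair sign.

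**Lemma A.1** *For $\theta\in\{D,G,T\}$, $\omega_\theta(l,a)\lesssim\psi_\theta(l,\min\{a,1-a\})$. Moreover, if $\nu,\nu'$ have mean $a$ and the same first $l$ moments, then for $y>0$ and $u=l\min\{\sqrt y,1\}$,*
$$\Big|\int x\ln(x+y)\,d(\nu-\nu')\Big|\le4a\,e^{-u}(1+1/u).\tag{A.3}$$

**Proof.** Write $x=\sin^2z$ and $\sqrt y=\sinh(\tau/2)$, so that $l\tau\ge u$. Then
$$\ln(x+y)=\tau-\ln4-2\sum_{r\ge1}\frac{e^{-r\tau}}r\cos(2rz).$$
The function $x\cos(2rz)$ is a polynomial of degree $r+1$ in $x$. Its integral against $\nu-\nu'$ vanishes for $r<l$, and is at most $2a$ in absolute value otherwise. Summing over $r\ge l$ gives (A.3).

Let $b=\min\{a,1-a\}$. The Wasserstein-1 distance between $\nu$ and $\nu'$ is at most $2b$. By (F1) and Jensen's inequality, it is also $\lesssim\sqrt b/l+l^{-2}$. It is therefore $\lesssim\psi_D(l,b)$. This distance bounds the differences in the Duncan and Gini terms.

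For $T$, note that $\psi_T(l,b)\ge(\ln2)\min\{b,l^{-2}\}$. If $b\ge l^{-2}$, use (F2). If $b=1-a<l^{-2}$, use $0\le-x\ln x\le1-x$. If $b=a<l^{-2}$, take $y=l^{-2}$ and write
$$x\ln x=x\ln(x+y)-x\ln(1+y/x).$$
The first term contributes $O(a)$ by (A.3). By concavity, the integral of $x\ln(1+y/x)$ lies in $[0,\psi_T(l,a)]$. $\square$

Let $\rho$ be the probability density on $\mathbb R$ proportional to $(1+|z|)^{-6}$.

**Lemma A.2** *There is a constant $C_0$ with the following property. Let $A_0,A_1$ be symmetric variables in $[-1,1]$ and let $r\in\{2,4\}$. If $r=4$, suppose that $EA_0^2=EA_1^2$. If $\epsilon=C_0(EA_0^r+EA_1^r)\le1$, there are symmetric 1-matched variables $Z_0,Z_1$ with laws*
$$(1-\epsilon)\,\mathrm{Law}(A_i)+\rho_i(z)dz,\qquad\rho_0=\epsilon\rho,\quad0\le\rho_1\le2\epsilon\rho.$$

**Proof.** Let $\kappa$ be a real even Schwartz function whose Fourier transform equals one on $[-2,2]$. Let $\sigma=\mathrm{Law}(A_1)-\mathrm{Law}(A_0)$. The moments of $\sigma$ of order below $r$ vanish, so Taylor's formula gives $|\sigma*\kappa|\le\epsilon\rho$ for a suitable $C_0$. Take $\rho_1=\epsilon\rho-(1-\epsilon)\sigma*\kappa$. The two laws differ by $(1-\epsilon)(\sigma-\sigma*\kappa)$, whose Fourier transform vanishes on $[-2,2]$. $\square$

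Let $H(x)=-x\ln x-(1-x)\ln(1-x)$.

**Lemma A.3** *Let $l\ge1$ and $0<v\le1/2$. Each of the following holds for some pair $V_0,V_1$ in $[0,1]$ with mean $v$ and the same first $l$ moments:*

*(a) $E|V_1-v|\ge8E|V_0-v|$ and $E|V_1-v|\gtrsim\psi_D(l,v)$;*

*(b) $EH(V_0)-EH(V_1)\gtrsim\psi_T(l,v)$.*

**Proof.** Let $b>0$ be a small absolute constant, on which the constants in $O(\cdot)$ do not depend. Put $v_0=b^2/(8l^2)$.

*Case $v\le v_0$.* For $q\in(0,1/4]$, let $A_0=\pm b\sqrt q$. Let $A_1=\pm b$ with probability $q$, and $A_1=0$ otherwise. Apply Lemma A.2 with $r=4$, so that $\epsilon=O(qb^4)$. Set $V_i=\sin^2(Z_i/l)$ and $y=qb^2/l^2$. The moments match by (M).

The densities $\rho_i$ contribute $O(\epsilon/l^2)=O(b^2y)$ to the mean, which is therefore $y(1+O(b^2))$. It is continuous in $q$, so we can choose $q$ to make it equal to $v$. Then $E|V_0-v|=O(b^2v)$, while $E|V_1-v|\ge v\Pr(V_1=0)\ge v/2$. This proves (a).

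Up to a linear function, $H(x)=-x\ln(l^2x)+O(x^2)$. The densities $\rho_i$ contribute $O(b^2y)$ to the expectation of the right-hand side, since $\rho$ has a finite fourth moment. Evaluating the atoms gives
$$EH(V_0)-EH(V_1)=y\big[(1+O(b^2))\ln(1/q)+O(b^2\ln(1/b))\big]\ge\tfrac12y\ln(1/q).$$
As $b$ is fixed, this is $\gtrsim\psi_T(l,v)$.

*Case $v>v_0$.* For (b), mix the pair built for $v_0$ with an atom at one, of weight $(v-v_0)/(1-v_0)\le1/2$. The gap is $\gtrsim l^{-2}\ge\psi_T(l,v)$.

For (a), we may multiply $l$ by a constant, and so assume that $l^2v\ge1$. Apply Lemma A.2 with $A_0=0$, $A_1=\pm b$ and $r=2$. Then $EZ_i^2=O(b^2)$, $E|Z_0|=O(b^2)$ and $E|Z_1|\ge b/2$. Let $V_i=\sin^2(z_0+Z_i/l)$. As $z_0$ goes from $0$ to $\pi/4$, the mean goes from $O(b^2/l^2)$ to $1/2$. Choose $z_0$ to make it equal to $v$. Taylor's formula gives $v=\sin^2z_0+O(b^2/l^2)$, so $\sin2z_0\asymp\sqrt v\ge1/l$. It also gives
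$$E|V_i-v|=\sin(2z_0)\,E|Z_i|/l+O(b^2/l^2).$$
This proves (a) for small $b$. $\square$

### Proof of Theorem 2.1

The function $\psi_\theta(l,\cdot)$ is increasing and concave, and vanishes at zero. It is therefore subadditive, and $\psi_\theta(l,1-m_J)\le\Psi_\theta(l,m)$. The upper bounds follow from (2.1) and Lemma A.1.

For the lower bound, I use stick-breaking (Connor & Mosimann, 1969). The construction is given for any $l\ge1$, as it is needed again later. Let $r_j=\sum_{k\ge j}m_k$ and $v_j=m_j/r_j$, so that $v_j\le1/2$ for $j<J$. For $i=0,1$, take independent variables $V_{ij}$, $j<J$, from Lemma A.3 with means $v_j$, and put $V_{iJ}=1$. Let $F_i$ be the law of
$$p_j=V_{ij}\prod_{k<j}(1-V_{ik}).$$
Both populations have shares $m$. A monomial of total degree at most $l$ in $p$ has degree at most $l$ in each $V_{ij}$. The populations are thus equivalent if $l\ge K$.

Consider the groups $j<J$ with $\sum_{k<j}m_k<(1-m_J)/2$. They have $r_j\ge1/2$. They are also the smallest groups, and their total share is at least $(1-m_J)/2$. Since $v_j\ge m_j$ and $\psi_\theta(l,a)/a$ is nonincreasing,
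$$\sum_{j<J}r_j\psi_\theta(l,v_j)\ge\tfrac14\Psi_\theta(l,m).$$

For $T$, use the pairs of Lemma A.3(b). By the chain rule for entropy,
$$T(F_1)-T(F_0)=\sum_{j<J}r_j\big(EH(V_{0j})-EH(V_{1j})\big)\gtrsim\Psi_T(l,m).$$

For $D$ and $G$, use the pairs of Lemma A.3(a), and let $S_i=\sum_{j<J}r_jE|V_{ij}-v_j|$. Since $E(p_j\mid V_{ij})=r_jV_{ij}$, Jensen's inequality gives $D(F_1)\ge S_1/2$. Couple the sequential allocations with stopping probabilities $V_{0j}$ and $v_j$. They first disagree at step $j$ with probability at most $r_j|V_{0j}-v_j|$, so $D(F_0)\le S_0\le S_1/8$. As $D\le G\le2D$, both indices differ between the two populations by at least $S_1/4\gtrsim\Psi_D(l,m)$. Taking $l=K$ ends the proof. $\square$

### Proof of Proposition 2.2

**A reduction.** Under Assumption 2.1, for each $\epsilon>0$ there is a compactly supported Lipschitz $\tilde f$ with $|f(u)-\gamma u-\tilde f(u)|\le\epsilon(1+u)$. Then $|\theta_f-\gamma-\theta_{\tilde f}|\le2\epsilon$, $|w_f-w_{\tilde f}|\le4\epsilon$ and $|R_f-R_{\tilde f}|\le4\epsilon$. For the general statements here and in Theorems 2.3 and 3.2, we may therefore take $f$ Lipschitz with compact support.

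For such $f$, the map $(x,a)\mapsto af(x/a)$ is Lipschitz. Moreover, the suprema defining $w_f$ and $R_f$ are the same whether the moment constraints read "$\le1$" or "$=1$". Indeed, one can add a remote atom of arbitrarily small probability, using the same atom for both members of a matched pair.

**General properties.** Monotonicity is clear. Variables with second moment at most one are tight, and limits in law preserve this bound. Limits of $c_k$-matched pairs are $c$-matched if $c_k\to c>0$, and have equal laws if $c_k\to\infty$. This gives left-continuity and the limit at infinity. Dividing a $c$-matched pair by $s>1$ makes it $sc$-matched, and letting $s\downarrow1$ gives right-continuity.

Clearly $w_f\le R_f$. The value $R_f$ can be approached by bounded $U_0,U_1$ with a common mean below one. For small $c$, apply Lemma A.2 to $A_i=\pm c\sqrt{U_i}$ with $r=4$, so that $\epsilon=O(c^4)$. The variables $Z_i/c$ are $c$-matched, and their second moments are at most $EU_i+O(c^2)\le1$. Their squares converge in law to $U_i$. Hence $w_f(0+)=R_f$.

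Thus $w_f$ extends continuously to $[0,\infty]$. In particular,
$$\sup_c|w_f(sc)-w_f(c)|\to0\quad\text{as }s\to1.\tag{A.4}$$

**The triangular index.** The argument is of the classical Chebyshev–Bernstein type. Here $f(u)=(u-3)/2+2/(1+u)$, and we may take the $Z_i$ symmetric. Let $\sigma$ be the difference of their laws and $\phi$ its Fourier transform. The gap in the index is
$$g=2\int\frac{d\sigma(z)}{1+z^2}=2\int_{2c}^\infty e^{-t}\phi(t)\,dt.$$
Let $B(z)=e^{-2\mathrm icz}(z+\mathrm i)^2/(z-\mathrm i)^2$. For a quadratic polynomial $q$,
$$(1+z^2)B(z)=e^{-2\mathrm icz}\Big(q(z)+\frac8{1+\mathrm iz}\Big).$$
Since $\phi$ is $C^2$ and vanishes on $[-2c,2c]$, the term in $q$ integrates to zero. Writing $1/(1+\mathrm iz)=\int_0^\infty e^{-t-\mathrm itz}dt$, we obtain
$$\int(1+z^2)B(z)\,d\sigma(z)=4e^{2c}g.\tag{A.5}$$
On the real line $|B|=1$, so the left-hand side is at most four in modulus. Hence $g\le e^{-2c}$.

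To attain this bound, note that $|B|\ne1$ off the real line. On the line, $B'/B=-\mathrm i\chi$ with $\chi(z)=2c+4/(1+z^2)$. The roots $z_k$ of $B^2=1$ are thus real and simple. Put $\pi_k=4/[(1+z_k^2)^2\chi(z_k)]$. For $|t|\le2c$ and $r\in\{0,2\}$, consider
$$\frac{e^{\mathrm itz}}{(1+z^2)^2(B-1/B)}\qquad\text{and}\qquad\frac{z^r}{(1+z^2)^2}\cdot\frac{B^2+1}{B^2-1}.$$
On the circles $|z|=(N+\frac12)\pi/(2c)$ with $N$ large, $|B-1/B|\gtrsim e^{2c|\mathrm{Im}\,z|}$. Both functions are $O(|z|^{-2})$ there, so their residues sum to zero. The first has no pole at $\pm\mathrm i$. In the second, the last factor is $\pm1+O((z\mp\mathrm i)^4)$ near $\pm\mathrm i$. It follows that
$$\sum_k\pi_kB(z_k)e^{\mathrm itz_k}=0,\qquad\sum_k\pi_kz_k^r=\frac4\pi\int\frac{z^r\,dz}{(1+z^2)^2}=2.$$
The weights $\pi_k$ on $\{B=1\}$ and on $\{B=-1\}$ therefore define two symmetric $c$-matched laws with unit second moment. For these laws, the left-hand side of (A.5) equals four. $\square$

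### Proof of Theorem 2.3

Take $f$ Lipschitz with compact support.

**Upper bound.** It suffices to show that
$$\limsup_{l\to\infty}\ \sup_{0<a<1}\big[\omega_{\theta_f}(l,a)/a-w_f(l\sqrt a)\big]\le0.\tag{A.6}$$
Take a sequence of pairs $V_0,V_1$ with mean $a$ and the same first $l\to\infty$ moments. Pass to a subsequence along which $a$ converges and $l\sqrt a\to c\in[0,\infty]$. We must bound the limit of $Ef(V_1/a)-Ef(V_0/a)$ by $w_f(c)$.

If $a$ has a positive limit, subsequential limits of the two laws have the same moments of every order, so the difference tends to zero. If $c=0$, the difference is at most $R_f=w_f(0)$.

Otherwise $a\to0$ and $c>0$. The variables $Z_i=\pm\arcsin(\sqrt{V_i})/\sqrt a$ have second moments at most $\pi^2/4$. Their characteristic functions agree at $2r\sqrt a$ for integers $|r|\le l$. Along a further subsequence, they converge in law and their characteristic functions converge locally uniformly. The limits $Z_i^\infty$ are therefore $c$-matched, or equal in law if $c=\infty$. Moreover, $V_i/a$ converges in law to $(Z_i^\infty)^2$, which has mean at most one by Fatou's lemma. This proves (A.6).

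**Lower bound.** Apply the following lemma with $l=K$, for which $\lambda_{l+1}=0$.

**Lemma A.4** *Let $f$ be Lipschitz with compact support, and let $\eta>0$. Along any sequence $(K,l,J,m)$ with $K\to\infty$ and $l^2/K\to\infty$, there are populations $F_0,F_1$ such that $F_0$ has shares $m$ and*
$$\theta_f(F_1)-\theta_f(F_0)\ge\sum_jm_jw_f(l\sqrt{m_j})-\eta-o(1).$$
*The Kullback–Leibler divergence between their distributions of $X$ is at most $\delta(e^\delta-1)$, where $\delta\lesssim J^2K^3\sqrt{\lambda_{l+1}}$.*

**Proof.** *Step 1: construction.* Choose $A$ with $w_f(A)\le\eta$. By continuity of $w_f$ on $[0,\infty]$, there are $s>1$ and a finite list of pairs with unit second moments such that, for every $c\in(0,A]$, some pair in the list is $sc$-matched and has gap at least $w_f(c)-\eta$.

Let $\mathcal S=\{j:l\sqrt{m_j}\le A\}$ and $\beta=\sum_{\mathcal S}m_j$. For $j\in\mathcal S$, select the pair corresponding to $c=l\sqrt{m_j}$. The two populations are built in the same way, one from each member of the pairs, so I omit the subscript $i$.

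Independently over $j\in\mathcal S$, draw $Z_j$ and set
$$V_j=\sin^2(s\sqrt{m_j}\,Z_j)/s,\qquad U_j=Z_j^2.$$
Independently for each $j$, with probability $1/(JK)$, replace $V_j$ by a uniform variable on $(0,1)$ and set $U_j=\infty$. By (M), the first $l$ moments of $V_j$ are the same in both populations.

Let $x_j=V_j/(1-V_j)$ for $j\in\mathcal S$, and $x_j=sm_j$ otherwise. Define
$$S=\sum_jx_j,\qquad p=x/S,\qquad Q=S\prod_{j\in\mathcal S}(1+x_j)^{-1}.$$
Note that $Q\le s$. Write $E$ for expectation under this product law. Let $\Pr^*$ be the law with density $Q^K/EQ^K$ with respect to it.

*Step 2: the counts.* Under $\Pr^*$,
$${\Pr}^*(X=k)\ \propto\ \frac{K!}{\prod_jk_j!}\prod_{j\notin\mathcal S}(sm_j)^{k_j}\prod_{j\in\mathcal S}E\big[V_j^{k_j}(1-V_j)^{K-k_j}\big].$$
This is a generalized allocation scheme in the sense of Kolchin (1986). Up to a binomial coefficient, each expectation is a probability $P_\nu(k_j)$, where $\nu$ is the law of $V_j$. The uniform component makes this probability at least $1/(JK(K+1))$. By (A.2), its logarithm differs between the two populations by at most $2JK(K+1)^{3/2}\sqrt{\lambda_{l+1}}$. Summing over $j$ and normalizing, the log likelihood ratio is bounded in absolute value by some $\delta\lesssim J^2K^3\sqrt{\lambda_{l+1}}$. The divergence is then at most $\delta(e^\delta-1)$.

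*Step 3: bounded averages survive the reweighting.* We have $\max_{\mathcal S}m_j\le A^2/l^2\to0$, and the $Z_j^2$ are uniformly integrable. Under the product law, no replacement occurs with probability tending to one. By truncation, $\sum_{\mathcal S}m_jZ_j^2-\beta$ and $\max_{\mathcal S}m_jZ_j^2$ tend to zero in probability. Hence $Q-se^{-s\beta}\to0$ in probability, and
$$EQ^K\ge(se^{-s\beta})^Ke^{-o(K)}.\tag{A.7}$$
The density of $\Pr^*$ is therefore at most $e^{O(K)}$.

Let $g$ be a fixed bounded measurable function on $[0,\infty]$, and let $\mathcal T\subset\mathcal S$ be any deterministic sequence of sets. By Hoeffding's inequality, a fixed deviation of $\sum_{\mathcal T}m_jg(U_j)$ from its mean has product probability at most $2e^{-c'l^2}$, for some $c'>0$. Since $l^2/K\to\infty$,
$$\sum_{j\in\mathcal T}m_j\big(g(U_j)-Eg(Z_j^2)\big)\to0\quad\text{in }{\Pr}^*\text{-probability}.\tag{A.8}$$

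*Step 4: the normalization.* I claim that $S\to s$ in $\Pr^*$-probability. Fix $y>0$ and a small $\epsilon>0$. Choose $M$ such that $E[Z^2\mathbf 1\{Z^2>M\}]<\epsilon/(2s)$ for every variable in the list. Call $j\in\mathcal S$ *regular* if $U_j\le M$. Let $Y$ be the sum of the $x_j$ over the other $j\in\mathcal S$.

Uniformly over regular $j$, both $x_j$ and $\ln(1+x_j)$ equal $sm_jU_j(1+o(1))$. By (A.8) with $g(u)=u\mathbf 1\{u\le M\}$, the event
$$|S-Y-s|\le\epsilon,\qquad\sum_{j\text{ regular}}\ln(1+x_j)\ge s\beta-\epsilon$$
has $\Pr^*$-probability tending to one. The product of the $1+x_j$ over the other $j\in\mathcal S$ is at least $1+Y$. On this event, therefore,
$$Q\le e^{-s\beta+\epsilon}\,\frac{s+\epsilon+Y}{1+Y}.$$
Because $s>1$, the fraction decreases in $Y$, and $(s+y)/(1+y)<s$. For $\epsilon$ small enough, there is thus $c''>0$ such that $Q\le(1-c'')se^{-s\beta}$ on the part of the event where $Y\ge y$. By (A.7), this part has $\Pr^*$-probability at most $(1-c'')^Ke^{o(K)}\to0$. The claim follows, since $y$ and $\epsilon$ can be arbitrarily small.

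*Step 5: the index and the shares.* Fix $M$. In $\Pr^*$-probability, $p_j/m_j-U_j\to0$ uniformly over regular $j$, and $p_j/m_j\to1$ uniformly over $j\notin\mathcal S$. By (A.8), the remaining groups have total share at most $1/M+o(1)$. Applying (A.8) to $f(u)\mathbf 1\{u\le M\}$ and letting $M\to\infty$, we get
$$E^*\sum_jm_jf(p_j/m_j)=\sum_{j\in\mathcal S}m_jEf(Z_j^2)+(1-\beta)f(1)+o(1).\tag{A.9}$$
In the same way, (A.8) with $u\mathbf 1\{u\le M\}$ gives $E^*\sum_{\mathcal T}p_j\ge\sum_{\mathcal T}m_j-o(1)$ for any deterministic sets of groups $\mathcal T$. Taking $\mathcal T=\{j:E^*p_j<m_j\}$ shows that $\|E^*p-m\|_1\to0$ in both populations.

Let $m'$ be the shares of population 0. A maximal coupling gives a stochastic matrix $\Gamma$ with $m'\Gamma=m$ and $\sum_jm'_j(1-\Gamma_{jj})\to0$. Define $F_i$ as the law of $p\Gamma$ under $\Pr^*$, with the same $\Gamma$ for both populations. This amounts to relabelling individuals at random, so it cannot increase the divergence.

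In both populations, $E^*\|p\Gamma-p\|_1\to0$. As $af(x/a)$ is Lipschitz, $\theta_f(F_i)$ equals the right-hand side of (A.9). Subtracting, and using $w_f(l\sqrt{m_j})\le\eta$ for $j\notin\mathcal S$, proves the lemma and hence the theorem. $\square$

### Proof of Theorem 3.1

**The effective size.** We have $-\ln\lambda_l=\sum_{r=1}^l\ln\frac{K+1+r}{K+1-r}$ for $l\le K$. The summands are at least $2r/(K+1)$, and at most $3r/(K+1)$ when $r\le(K+1)/2$. Together with $\lambda_1\ge1/3$, this gives $d\asymp\min\{K,\sqrt{K\ln n}\}$. The summands also increase, so
$$\lambda_l\ge n^{-l/d}\quad(l\le d),\qquad\lambda_l\le n^{-l/(d+1)}\quad(l>d).\tag{A.10}$$

**Two-point bound.** Suppose that $F_0$ has shares $m$, and that the samples from $F_0$ and $F_1$ are at total variation distance below $1/4$. Under $F_0$, a valid interval then contains both indices and is no longer than its precision, with probability exceeding $1-3\alpha-1/4\ge0$. Hence
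$$L_\theta(n,K,m)\ge|\theta(F_1)-\theta(F_0)|.\tag{A.11}$$

**Lemma A.5** *Suppose that the term of $\theta$ changes by $O(t\ln(e/t))$ when a distribution moves by $t$ in total variation. Let $(\nu_j^0)$ be the marginals of a population with shares $m$. Let $(\nu_j)$ and $(\nu_j')$ each satisfy $\sum_j\|P_{\nu_j}-P_{\nu_j^0}\|_2^2\le4J/(\alpha n)$. For $1\le l\le K$, put $\bar t=J\sqrt{K/(n\lambda_l)}$. Then there are $a_j\in[0,1]$ with $\sum_j|a_j-m_j|\lesssim\bar t$ and*
$$|\theta(\nu)-\theta(\nu')|\le\sum_j\omega_\theta(l,a_j)+O(\bar t\ln n).$$

**Proof.** Let $q_j=\sum_{r\le l}\big(\int e_r\,d(\nu_j-\nu_j')\big)e_r$. By (A.1) and the Cauchy–Schwarz inequality, $\sum_j\|q_j\|_{L^2}\lesssim\bar t$. The measures $\nu_j+q_j^-dx$ and $\nu_j'+q_j^+dx$ have the same moments of orders $0,\dots,l$. Normalize them, and let $a_j$ be their common mean.

This moves $\nu_j$ and $\nu_j'$ by at most $t_j=\min\{1,\|q_j\|_{L^2}\}$ in total variation. The inequality $t\ln(e/t)\le(t+1/n)\ln(en)$ gives $\sum_jt_j\ln(e/t_j)\lesssim\bar t\ln n$, which proves the bound on the index. The same construction applied to $(\nu_j,\nu_j^0)$ shows that the means of the $\nu_j$ are within $O(\bar t)$ of $m$ in $\ell^1$. So are the $a_j$. $\square$

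The continuity condition holds for $D$, $G$ and $T$, and for $\theta_f$ with $f$ Lipschitz and compactly supported. With probability at least $1-\alpha$, the true marginals belong to $\mathcal C$. The lemma then applies to any two elements of $\mathcal C$.

**Upper bound.** Take $l=\max\{1,\lfloor d/8\rfloor\}$. By (A.10), $\lambda_l\ge n^{-1/8}/3$, so $\bar t\lesssim J\sqrt K\,n^{-7/16}$. Lemmas A.1 and A.5 and the subadditivity of $\psi_\theta$ give
$$\bar L_\theta\lesssim\Psi_\theta(d,m)+\bar t\ln n.$$
Moreover, $\Psi_\theta(d,m)\gtrsim(1-m_J)/d^2\gtrsim(1-m_J)/(K\ln n)$. By assumption, $JK^{3/2}/(1-m_J)\le n^{3/8}$. The ratio of the second term to the first is thus $\lesssim n^{-1/16}\ln^2n$, which is bounded.

**Lower bound.** Use the populations from the proof of Theorem 2.1 with $l=8d$. Their indices differ by $\gtrsim\Psi_\theta(8d,m)\gtrsim\Psi_\theta(d,m)$. By (A.10), $\lambda_{l+1}\le n^{-4}$.

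A unit can be generated by letting each individual toss coins with probabilities $V_{i1},\dots,V_{iJ}$ and join the first group whose coin succeeds. The sequences of tosses are independent across coins, and each has its number of successes as a sufficient statistic. By (A.2), the total variation distance between the samples is at most $nJ(K+1)n^{-2}\le2n^{-3/4}$. The assumption implies $n\ge256$, so (A.11) applies. $\square$

### Proof of Theorem 3.2

Take $f$ Lipschitz with compact support, and fix $\epsilon\in(0,1)$. The assumptions imply $d\to\infty$ and $d^2/K\to\infty$.

For the upper bound, apply Lemma A.5 with $l=\lfloor(1-\epsilon)d\rfloor$. By (A.10), $\bar t\le n^{-\epsilon/2+o(1)}$. The groups with $|a_j-m_j|>\sqrt{\bar t}\,m_j$ have total weight $O(\sqrt{\bar t})$ under both $m$ and $a$. For the others, $a_j/m_j\to1$ uniformly. By (A.6) and (A.4),
$$\bar L_{\theta_f}\le\sum_jm_jw_f(l\sqrt{m_j})+o(1).$$

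For the lower bound, apply Lemma A.4 with $l=\lceil(1+\epsilon)(d+1)\rceil$. Then $\lambda_{l+1}\le n^{-1-\epsilon}$, so the divergence between the samples is at most $n^{-\epsilon+o(1)}$. By Pinsker's inequality and (A.11),
$$L_{\theta_f}\ge\sum_jm_jw_f(l\sqrt{m_j})-\eta-o(1).$$
Let $\eta$ and $\epsilon$ tend to zero, and use (A.4) and $L_{\theta_f}\le\bar L_{\theta_f}$. $\square$

### Proof of Corollary 3.3

For $A'>A$,
$$\ln\frac{z^2+A'}{z^2+A}=2\int_0^\infty\cos(tz)\,\frac{e^{-t\sqrt A}-e^{-t\sqrt{A'}}}t\,dt.$$
For a $c$-matched pair, the values of $E[Z_i^2\cos(tZ_i)]$ agree when $t\le2c$, and are always at most one in absolute value. Hence
$$|w_{f_A}(c)-w_{f_{A'}}(c)|\le4\int_{2c}^\infty e^{-t\sqrt A}\,\frac{dt}t.$$
So $w_{f_A}$ converges, uniformly for $c$ bounded away from zero.

Write $T=\theta_{f_A}+\theta_{g_A}$, with $g_A(u)=u\ln(u+A)$. The function $f_A$ satisfies Assumption 2.1. The term of $\theta_{g_A}$ is $\int x\ln(x+Aa)\,d\nu-a\ln a$, which satisfies the continuity condition of Lemma A.5. By (A.3), when $l\sqrt a$ is bounded away from zero and $l$ is large, $\omega_{\theta_{g_A}}(l,a)\le a\,\zeta(A)$ with $\zeta(A)\to0$ as $A\to\infty$.

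In the setting of Theorem 2.3, $\theta_{g_A}$ therefore contributes at most $\zeta(A)$ to either side of (2.1). In the setting of Theorem 3.2, apply Lemma A.5 with $l=\lfloor d/2\rfloor$. It shows that $\theta_{g_A}$ varies by at most $\zeta(A)+o(1)$ over $\mathcal C$ whenever $\mathcal C$ contains the true marginals. The same bound holds between the two populations used for the lower bound, since their distributions of $X$ are at total variation distance $o(n^{-1/2})$. Applying the upper and lower bounds for $f_A$ and letting $A\to\infty$ proves the corollary. $\square$
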